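\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ee}{{\rm e}}

\begin{document}

\title{How Much Asymmetry Is Necessary?\\ Symmetric CLFs and Sharp Bounds\\ for Predator--Prey Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strict control Lyapunov functions (CLFs) recently built for harvested predator--prey dynamics penalize a population that is $K$ times too large very differently from one that is $K$ times too small. We ask how much of this asymmetry is necessary, and measure it by the least $\rho\ge1$ for which some Lyapunov function satisfies $V(X^{-1/\rho},Y^{-1/\rho})\le V(X,Y)$. When only the predator is harvested, at the rate $U=Y$, none is necessary. The closed loop has a hidden symmetry of order three, and the known strict CLF is two thirds of a rational, fully symmetric one.

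We then compute the least $\rho$ for every two-species Lotka--Volterra system whose equilibrium is globally asymptotically stable with a Hurwitz linearization. For simultaneous harvesting with $U=1+\varepsilon(Y-1)$, $0<\varepsilon\le1$, it equals $\max\{1/\varepsilon,\sqrt[3]{2/\varepsilon}\}$. No locally Lipschitz global stabilizer with $1-\varepsilon\le U\le C+\varepsilon Y$ does better, and a bounded nonnegative one admits no finite $\rho$. A superlinear positive feedback restores symmetry, with a CLF in closed form.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} starting point of this note is Krstic's construction \cite{krstic} of explicit strict CLFs for two predator--prey models. In the first, studied earlier in \cite{malisoff}, only the predator is harvested. In the second, which comes from \cite{veil}, both species are. These CLFs are very lopsided: along some lines in logarithmic coordinates they grow exponentially in one direction and linearly in the other. In \cite{krstic,veil} asymmetry is linked to the way the harvesting acts, and in \cite{inverse} it shapes the costs of inverse optimal designs.

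Lyapunov functions are far from unique, however, and a feature of the known ones need not be a feature of all. Is the asymmetry imposed by the plant, by the feedback, or only by the construction? If it is imposed, how much of it?

We are not aware of earlier work on this question. The nearest literature supplies particular Lyapunov functions for Lotka--Volterra systems, from the classical ones in \cite{HS} to the broad family in \cite{karafyllis}. Here we optimize over all of them.

{\bf What is {\em new} here?}
\begin{enumerate}
\item For predator-only harvesting with $U=Y$, we complete the CLF of \cite{krstic} to a symmetric one in which every logarithm cancels (Theorem~\ref{thm-sym}).
\item Our main result (Theorem~\ref{thm-main}) is a formula for the least asymmetry of any globally asymptotically stable two-species Lotka--Volterra system with a Hurwitz linearization. In this class, mutualism and competition never force asymmetry, while predation can. When the least asymmetry is finite, a smooth strict Lyapunov function attains it. That function comes from a converse theorem and is not explicit in general.
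\item For both plants, the linear feedback is optimal among locally Lipschitz global stabilizers with the same floor and the same growth in $Y$ (Theorem~\ref{thm-any}). For simultaneous harvesting, an explicit positive feedback that grows faster removes the asymmetry (Theorem~\ref{thm-bonus}).
\end{enumerate}

Several tools are borrowed. The change of variables in Lemma~\ref{lem-sigma} is an instance of Hofbauer's equivalence between Lotka--Volterra and replicator equations \cite{hofbauer}. The proof of Theorem~\ref{thm-main} uses piecewise-linear Lyapunov functions, as in \cite{blanchini}, the worst-trajectory idea for planar switched systems \cite{boscain}, and the cyclic small-gain argument \cite{DRW}.

\underline{Organization.} Section~\ref{sec-form} defines the least asymmetry. Section~\ref{sec-sym} gives the symmetric CLF, and Section~\ref{sec-main} the general formula. Section~\ref{sec-harv} returns to the harvested plants, and Section~\ref{sec-bonus} designs a feedback together with a symmetric CLF.

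\section{Problem Formulation}
\label{sec-form}

With prey $X>0$, predator $Y>0$, and harvesting rate $U\ge0$, consider
\begin{subequations}\label{plant}
\begin{align}
\dot X&=[1-Y-\beta(U-1)]X,\\
\dot Y&=(X-U)Y,
\end{align}
\end{subequations}
where $\beta\in[0,1]$. The two models of \cite{krstic} are $\beta=0$ (predator-only harvesting) and $\beta=1$ (simultaneous harvesting). The basic feedback is
\begin{equation}\label{lin}
U=1+\varepsilon(Y-1),\qquad \varepsilon\in(0,1].
\end{equation}
We write $\xi=(x,y)=(\ln X,\ln Y)$, $\phi(v)=\ee^v-1$, and
\begin{align}
\Psi(S)&=S-1-\ln S,\\
\Theta(S)&=\Psi(S)+\Psi(1/S)=(S-1)^2/S .
\end{align}
GAS means global asymptotic stability of $\xi=0$ in $\mathbb R^2$.

A {\em Lyapunov function} is a continuous, positive definite, radially unbounded function of $\xi$ that does not increase along solutions. It is {\em strict} if it is $C^1$ and $\dot V<0$ for $\xi\ne0$. For $\rho\ge1$, we call $V$ {\em $\rho$-balanced} if
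\begin{equation}\label{bal}
V(-\xi/\rho)\le V(\xi)\qquad\text{for all }\xi\in\mathbb R^2 .
\end{equation}
Equivalently, every sublevel set $\Omega$ satisfies $-\Omega\subset\rho\,\Omega$. This is the inclusion that defines Minkowski's measure of asymmetry \cite{grunbaum}, here centered at the equilibrium. A $1$-balanced function is unchanged by $(X,Y)\mapsto(1/X,1/Y)$, and we call it {\em symmetric}.

The {\em least asymmetry} $\rho^*$ of a system is the infimum of those $\rho$ for which it has a $\rho$-balanced Lyapunov function, with $\rho^*=\infty$ if there are none. The CLFs in \cite{krstic} are not balanced for any $\rho$, since each reduces to a multiple of $\Psi$ on the line $X=1$ or on the line $Y=1$.

Under affine feedback with $U(1,1)=1$, the plant \eqref{plant} becomes a Lotka--Volterra system
\begin{subequations}\label{LV}
\begin{align}
\dot X&=[-a(X-1)-b(Y-1)]X,\\
\dot Y&=[c(X-1)-d(Y-1)]Y.
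\end{align}
\end{subequations}
We allow any real $a,b,c,d$. In logarithmic coordinates,
\begin{equation}
\dot\xi=f(\xi)=A\phi(\xi),\qquad A=\begin{bmatrix}-a&-b\\ c&-d\end{bmatrix},
\end{equation}
with $\phi$ applied componentwise. Set
\begin{gather}
\Delta=ad+bc,\qquad g=a+b+c-d,\\
m_1=a+c,\qquad m_2=d,\qquad m_3=a+b .
\end{gather}
Thus $g$ is the difference of the two intrinsic growth rates, and $A$ is Hurwitz if and only if $a+d>0$ and $\Delta>0$.

\section{Symmetric CLF for Predator-Only Harvesting}
\label{sec-sym}

The ratio $Y/X$, used in \cite{krstic} as a backstepping variable, is one component of the map
\begin{equation}
\sigma:(X,Y)\mapsto(Y/X,\,1/X).
\end{equation}
In logarithmic coordinates $\sigma(x,y)=(y-x,-x)$ is linear, and $\sigma^3$ is the identity.

\begin{lemma}\label{lem-sigma}
The map $\sigma$ takes \eqref{LV} to the system of the same form with coefficients $(d-b,\,g,\,b,\,a+b)$, with its vector field multiplied by $X$. The numbers $a+d$ and $\Delta$ are preserved, and
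\begin{equation}\label{perm}
(c,b,g;\,m_1,m_2,m_3)\mapsto(b,g,c;\,m_2,m_3,m_1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $\sigma\phi(\xi)=(Y-X,\,1-X)=X\phi(\sigma\xi)$. Hence $\frac{d}{dt}\sigma\xi=X\,\sigma A\sigma^{-1}\phi(\sigma\xi)$, and computing $\sigma A\sigma^{-1}$ gives the coefficients. The rest follows by substitution.
\end{IEEEproof}

The positive factor $X$ changes neither the orbits, nor GAS, nor the Lyapunov functions. For $\beta=0$ and $U=Y$ the coefficients are $(0,1,1,1)$, which Lemma~\ref{lem-sigma} leaves {\em fixed}. So Volterra's function has two companions:
\begin{align}
V_1&=\Psi(X)+\Psi(Y),\\
V_2&=V_1\circ\sigma=\Psi(Y/X)+\Psi(1/X),\\
V_3&=V_1\circ\sigma^2=\Psi(1/Y)+\Psi(X/Y).
\end{align}
The CLF in \cite[Thm.~1]{krstic} is $V_1+V_2$. We add the third term.

\begin{theorem}\label{thm-sym}
For \eqref{plant} with $\beta=0$ and $U=Y$, the function
\begin{equation}\label{W}
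W=(1+X+Y)\left(1+\frac1X+\frac1Y\right)-9
\end{equation}
is a symmetric strict Lyapunov function, with
\begin{equation}\label{Wdot}
\dot W=-(Y-1)^2-\frac{(X-1)^2}{X}-\frac{(X-Y)^2}{Y}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
We have $W=\Theta(X)+\Theta(Y)+\Theta(Y/X)=V_1+V_2+V_3$, which is symmetric, positive definite, and radially unbounded. Since $\dot V_1=-(Y-1)^2$, applying Lemma~\ref{lem-sigma} once and twice gives $\dot V_2=-X(1/X-1)^2$ and $\dot V_3=-Y(X/Y-1)^2$.
\end{IEEEproof}

The symmetry has a simple origin. In the variables $(1,X,Y)/(1+X+Y)$, and up to a change of time, this closed loop is the three-member hypercycle. The classical Lyapunov function of the hypercycle \cite{SSW,HS} translates into $(1+X+Y)^3/(XY)-27$, which is also strict but is not symmetric.

\section{Least Asymmetry for Two Interacting Species}
\label{sec-main}

Call \eqref{LV} {\em rotating} if $b,c,g$ are all positive or all negative. Exchanging the species sends $(a,b,c,d)$ to $(d,-c,-b,a)$ and $g$ to $-g$, so for rotating systems it suffices to treat $b,c,g>0$. Mutualism and competition have $bc<0$ and are not rotating.

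\begin{theorem}\label{thm-main}
Let \eqref{LV} be GAS, with $A$ Hurwitz.
\begin{enumerate}
\item If the system is not rotating, then $\rho^*=1$.
\item If $b,c,g>0$, then all $m_i\ge0$. If some $m_i=0$, then $\rho^*=\infty$. Otherwise, with $\mu=bcg/(m_1m_2m_3)$,
\begin{equation}\label{formula}
\rho^*=\max\left\{1,\ \sqrt[3]{\mu},\ \max_{i\ne j}\frac{\Delta}{m_im_j}-1\right\},
\end{equation}
and $\rho^*=1$ if and only if $\mu\le1$.
\item If $\rho^*<\infty$, there is a $\rho^*$-balanced strict Lyapunov function of class $C^\infty$.
\end{enumerate}
\end{theorem}

The hypotheses of the theorem are in force throughout this section. The idea is to read \eqref{bal} as saying that $V$ also does not increase at the {\em reflections} $\xi\mapsto-\xi/\rho$, and then to find the most destabilizing way of mixing reflections with the flow.

We use the following case of the converse theorem for hybrid systems \cite{CTG}, \cite[Ch.~7]{GST}. Let $\mathcal F$ be an outer semicontinuous, locally bounded set-valued map on $\mathbb R^2$ with nonempty convex values, and let $T$ be a continuous map. Consider solutions that may flow anywhere by $\dot\xi\in\mathcal F(\xi)$, and may jump by $\xi^+=T(\xi)$ either anywhere or nowhere. Suppose that the origin is stable, all solutions are bounded, and all complete solutions (those with infinite flow time or infinitely many jumps) tend to the origin. Then there is a $C^\infty$, positive definite, radially unbounded $V$ with $\nabla V(\xi)\cdot v\le-V(\xi)$ for all $v\in\mathcal F(\xi)$ and, if jumps are allowed, $V\circ T\le V/\ee$.

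\subsection{Six Sectors}

Let $e_0=(1,0)$, $e_1=(1,1)$, $e_2=(0,1)$, and $e_{j+3}=-e_j$, with indices modulo $6$. Let $\Sigma_j$ be the closed cone spanned by $e_j$ and $e_{j+1}$, as in Figure~\ref{fig}. On $\Sigma_0$ and on $\Sigma_3=-\Sigma_0$ write
\[
\xi=\pm(pe_0+qe_1),\quad P=|X-Y|,\quad Q=|Y-1|,
\]
with $p,q\ge0$. In both sectors
\begin{equation}\label{M}
\begin{bmatrix}\dot p\\ \dot q\end{bmatrix}=M\begin{bmatrix}P\\ Q\end{bmatrix},
\qquad M=\begin{bmatrix}-m_1&-g\\ c&c-m_2\end{bmatrix},
\end{equation}
and $M$ has trace $-(a+d)$ and determinant $\Delta$. The orbits in the two sectors differ only through the ratio
\begin{equation}\label{omega}
\frac PQ=\omega(\pm p,\pm q),\qquad \omega(p,q)=\frac{\ee^p-1}{1-\ee^{-q}} .
\end{equation}
In particular,
\begin{equation}\label{dom}
P\ge\phi(p)Q\ \text{ in }\Sigma_0,\qquad Q\ge\phi(q)P\ \text{ in }\Sigma_3 .
\end{equation}

Since $\sigma e_j=e_{j-2}$, Lemma~\ref{lem-sigma} transfers every statement about orbits in $\pm\Sigma_0$ to $\pm\Sigma_2$ and $\pm\Sigma_4$, with $(c,g,m_1,m_2)$ replaced, respectively, by
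\begin{equation}\label{transfer}
(b,c,m_2,m_3)\quad\text{and}\quad(g,b,m_3,m_1).
\end{equation}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.1,>=stealth]
\fill[gray!15] (0,0)--(2.5,0)--(2.5,1.7)--(1.7,1.7)--cycle;
\fill[gray!15] (0,0)--(0,1.7)--(-2.5,1.7)--(-2.5,0)--cycle;
\fill[gray!15] (0,0)--(-1.7,-1.7)--(0,-1.7)--cycle;
\draw (-2.5,0) node[left]{$e_3$}--(2.5,0) node[right]{$e_0$};
\draw (0,-1.7) node[below]{$e_5$}--(0,1.7) node[above]{$e_2$};
\draw (-1.7,-1.7) node[below]{$e_4$}--(1.7,1.7) node[above]{$e_1$};
\draw[->,very thick,blue] (1.3,0)--(1.3,1.3);
\draw[->,very thick,blue] (-1.03,-1.03)--(0,-1.03);
\draw[->,very thick,blue] (0,0.82)--(-1.64,0);
\node at (2,0.7){$\Sigma_0$}; \node at (0.5,1.25){$\Sigma_1$};
\node at (-1.5,1.1){$\Sigma_2$}; \node at (-1.8,-0.7){$\Sigma_3$};
\node at (-0.55,-1.4){$\Sigma_4$}; \node at (1.3,-0.9){$\Sigma_5$};
\end{tikzpicture}
\caption{The six sectors in the $(x,y)$-plane. Blue: limiting shape of large orbits in the shaded sectors, for $\beta=\varepsilon=1$. The reflection $\xi\mapsto-\xi/2^{1/3}$ sends the head of each arrow to the tail of another.}
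\label{fig}
\end{figure}

\begin{lemma}\label{lem-signs}
If $c>0$, then $m_1\ge0$, with equality only if $b,g>0$. If $g<0$, then $m_2\ge c$, with equality only if $b,c<0$.
\end{lemma}

\begin{IEEEproof}
If $c>0>m_1$, then by \eqref{dom} both $\dot p$ and $\dot q$ are positive in $\Sigma_0$ once $p$ is large. A solution starting there never returns, contradicting GAS. If $c>0=m_1$, then $\Delta=cg$ and $d>-a=c$, so $g>0$ and $b=g+d>0$.

If $g<0$ and $c>m_2$, then $\dot p,\dot q>0$ in $\Sigma_3$ once $q$ is large, again contradicting GAS. If $g<0$ and $c=m_2$, then $\Delta=cg$. So $c<0$, $a>-d=-c>0$, and $b=g-a<0$.
\end{IEEEproof}

\subsection{When Symmetry Is Possible}

\begin{lemma}\label{lem-hex}
Suppose that the system is not rotating, or that $b,c,g$ and all $m_i$ are positive and $\mu\le1$. Then it has a $C^\infty$ symmetric strict Lyapunov function.
\end{lemma}

\begin{IEEEproof}
We first build an even function $N$, linear on each sector, with all $N(e_j)>0$. On $\pm\Sigma_0$ it is a positive multiple of $p+\tau q$. The three ratios $\tau=N(e_{j+1})/N(e_j)$, $j=0,2,4$, can be any positive numbers with product $1$. Call $\tau>0$ {\em admissible} if the row $[1\ \ \tau]M$ is nonpositive. This row is nonzero, so then $\dot N\le0$ on the closed sectors and $\dot N<0$ in their interiors.

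In the rotating case, the row equals $[-m_1\ \ {-g}]$ at $\tau=0$ and $[0\ \ {-\Delta/c}]$ at $\tau=m_1/c$. So every $\tau\in(0,m_1/c]$ is admissible. By \eqref{transfer}, the three upper limits have product $1/\mu\ge1$, and $N$ exists.

In the non-rotating case, each pair of sectors has an admissible $\tau$:
\begin{itemize}
\item If $c,g>0$, take $\tau=m_1/c$.
\item If $c,g<0$, take $\tau=-g/(m_2-c)$. The row is then $[-\Delta/(m_2-c)\ \ 0]$.
\item If $c\ge0\ge g$, take $[1\ \ \tau]$ proportional to $-[1\ \ 1]M^{-1}$.
\item If $c\le0\le g$, take any $\tau>0$.
\end{itemize}
In the first two cases, Lemma~\ref{lem-signs} gives $0<\tau<\infty$. In the last two, the trace and determinant force both diagonal entries of $M$ to be negative. Hence $-M^{-1}\ge0$ entrywise in the third case, and $M\le0$ in the fourth.

The fourth case occurs for at least one of the pairs $(c,g)$, $(b,c)$, $(g,b)$. Otherwise $c\le0$ would imply $g<0$, $g\le0$ would imply $b<0$, and $b\le0$ would imply $c<0$, so the system would be rotating. The free ratio lets us make the product $1$.

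Now let $\mathcal F(\xi)$ be the segment joining $f(\xi)$ and $-f(-\xi)$. Since $N$ is even, it does not increase along solutions of $\dot\xi\in\mathcal F(\xi)$, and it decreases strictly in the open sectors. A solution that stays in a positive level set of $N$ must therefore rest at one of its six vertices. But $0\notin\mathcal F(\xi)$ for $\xi\ne0$, because $A$ is invertible and both $\phi(\xi)$ and $-\phi(-\xi)$ have the sign pattern of $\xi$. By the invariance principle \cite[Ch.~8]{GST}, the inclusion is GAS. If $\tilde V$ is given by the converse theorem, then $\tilde V(\xi)+\tilde V(-\xi)$ is the required function.
\end{IEEEproof}

\subsection{The Lower Bound}

From now on $b,c,g>0$, so all $m_i\ge0$ by Lemmas~\ref{lem-sigma} and \ref{lem-signs}. By \eqref{M}, solutions cross each of the six rays transversally and counterclockwise. Inside $\pm\Sigma_0$ we have $\dot p<0$, and orbits are graphs over $p$ with
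\begin{equation}\label{slope}
-\frac{dq}{dp}=h\!\left(\frac PQ\right),\qquad h(z)=\frac{cz+c-m_2}{m_1z+g}.
\end{equation}
The function $h$ is increasing, since $h'(z)=\Delta/(m_1z+g)^2$.

A solution starting at $\xi\in\Sigma_j$ either leaves the sector at a point $E_j(\xi)e_{j+1}$, or tends to the origin inside it, in which case we put $E_j(\xi)=0$. Either way, $E_j$ is the limit of $q$ as $p\downarrow0$. Let $F_j(r)=E_j(re_j)$.

Form the directed graph $\mathcal G$ with nodes $0,\dots,5$, {\em flow edges} $j\to j+1$ of gain $F_j$, and {\em reflection edges} $j\to j+3$ of gain $r\mapsto r/\rho$. The gain of a walk is the composition of the gains of its edges.

\begin{lemma}\label{lem-lower}
If a $\rho$-balanced Lyapunov function exists, then all $m_i>0$ and $\rho$ is at least the right side of \eqref{formula}.
\end{lemma}

\begin{IEEEproof}
If a cycle of $\mathcal G$ based at $j$ has gain $\Gamma$, then $V(\Gamma(r)e_j)\le V(re_j)$. Call $\liminf_{r\to\infty}\Gamma(r)/r$ the {\em multiplier} of $\Gamma$. It cannot exceed $1$, for otherwise iteration would produce an unbounded sequence on which $V$ is bounded.

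By \eqref{dom} and \eqref{slope},
\[
F_0(r)\ge\int_0^r h(\phi(p))\,dp,\qquad F_3(r)\ge h(0)\,r .
\]
With \eqref{transfer}, the multipliers of $F_0,F_2,F_4$ are thus at least $c/m_1$, $b/m_2$, $g/m_3$, where a zero denominator gives $\infty$. The multiplier of $F_1$ is at least $(g-m_1)/b=(b-d)/b$.

The cycle $0\to1\to4\to5\to2\to3\to0$ now shows that all $m_i>0$ and $\mu\le\rho^3$. If $b>d$, the cycle $0\to1\to2\to3\to0$ gives
\[
\rho\ge\frac{c}{m_1}\cdot\frac{b-d}{b}\cdot\frac{b}{m_2}=\frac{\Delta}{m_1m_2}-1 .
\]
If $b\le d$, this inequality is trivial. The other two pairs $m_im_j$ follow from \eqref{perm}.
\end{IEEEproof}

\subsection{Attaining the Bound}

Let all $m_i>0$ and $\mu>1$, and fix $\rho>1$ equal to the right side of \eqref{formula}. Lemma~\ref{lem-lower} used only very large orbits and reflections on the six rays. We must show that nothing is gained at smaller amplitudes, or by reflecting elsewhere.

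On $\pm\Sigma_0$, \eqref{M} gives
\begin{equation}\label{linear}
\frac{d}{dt}(cp+m_1q)=-\Delta Q .
\end{equation}
Therefore
\begin{equation}\label{crude}
F_0(r)<\frac{c}{m_1}\,r,\qquad F_3(r)<\frac{c}{m_1}\,r\qquad(r>0).
\end{equation}
Each $F_j$ is nondecreasing, because orbits do not cross. Each is also continuous. Indeed, $h$ is now bounded on $[0,\infty)$, so $F_j(r)$ is within $O(\delta)$, uniformly in $r>\delta$, of the value of $q$ at $p=\delta$, which depends continuously on $r$. Continuity at $0$ follows from \eqref{crude}.

The next lemma controls half-turns of every amplitude. Its function $\Pi_\gamma$ extends the function $\Pi$ of \cite[Thm.~2]{krstic} to a free exponent. Monomial weights like the one in \eqref{H} also appear in \cite{karafyllis}.

\begin{lemma}\label{lem-half}
For all $j$ and $r>0$, we have $F_{j+2}(F_{j+1}(F_j(r)))<\rho r$.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem-sigma}, it suffices to treat $j=0$ and $j=3$. Put
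\[
\gamma^+=\frac{m_1m_2}{\Delta},\qquad \gamma^-=1-\frac{cm_3}{\Delta},
\]
so that $\gamma^+-\gamma^-=c(a+d)/\Delta>0$.

We claim that $cm_3\ge\min_{i\ne k}m_im_k$. This is clear if $c\ge m_1$ or $c\ge m_2$. Otherwise $a>0$ and $c<d$, so $b<m_3$ and $g<m_3$. Then $\mu>1$ gives $m_1m_2m_3<cm_3^2$, proving the claim. Since all $m_im_k\ge\Delta/(1+\rho)$, we get $\gamma^+\ge1/(1+\rho)$ and $\gamma^-\le\rho/(1+\rho)$. Hence we can choose
\begin{equation}\label{gamma}
\gamma\in[\gamma^-,\gamma^+]\cap\left[\frac1{1+\rho},\frac{\rho}{1+\rho}\right].
\end{equation}

Let $\nu=a/c$ and $w=x+\nu y$, so that $\dot w=-(\Delta/c)\phi(y)$. Define
\begin{gather}
H=\Pi_\gamma(w)+\frac{\Delta}{c^2}\,\ee^{-\gamma w}G(y),\label{H}\\
\Pi_\gamma(w)=\int_0^w\!\ee^{-\gamma v}\phi(v)\,dv,\quad
G(y)=\int_0^y\!\ee^{\nu v}\phi(v)\,dv.\nonumber
\end{gather}
Using $\dot y=c\,\ee^{w-\nu y}-c-d\phi(y)$, we find
\begin{align*}
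\dot H&=-\frac\Delta c\,\ee^{-\gamma w}\phi(y)K(y),\\
K(y)&=\ee^{\nu y}\left(1+\frac dc\phi(y)\right)-1-\frac{\gamma\Delta}{c^2}G(y).
\end{align*}
Here $K(0)=0$ and
\[
K'(y)=\frac{\Delta}{c^2}\,\ee^{\nu y}\left[(\gamma^+-\gamma)\ee^y+(\gamma-\gamma^-)\right]>0 .
\]
So $\dot H<0$ whenever $y\neq0$.

Next, $1+\gamma(1-\gamma)\Pi_\gamma(x)=\mathbb E\,\ee^{xZ}$, where $Z$ is the zero-mean random variable with values $-\gamma$ and $1-\gamma$. By \eqref{gamma}, $-Z/\rho$ takes values in $[-\gamma,1-\gamma]$, and it also has mean zero. Bounding $z\mapsto\ee^{xz}$ by its chord over that interval, as in \cite{hoeffding}, gives $\mathbb E\,\ee^{-xZ/\rho}\le\mathbb E\,\ee^{xZ}$. That is,
\begin{equation}\label{Pibal}
\Pi_\gamma(-x/\rho)\le\Pi_\gamma(x)\qquad\text{for all }x .
\end{equation}

If the half-turn is not completed, its gain is $0$. Otherwise it runs from $(x_0,0)$ to $(x_1,0)$ with $x_0x_1<0$. Since $H=\Pi_\gamma(x)$ on $y=0$,
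\[
\Pi_\gamma(-x_1/\rho)\le\Pi_\gamma(x_1)<\Pi_\gamma(x_0).
\]
As $\Pi_\gamma$ increases with $|x|$ on each half-line, $|x_1|<\rho|x_0|$.
\end{IEEEproof}

\begin{lemma}\label{lem-cycle}
The gain of every simple cycle of $\mathcal G$, from any base node, satisfies $\Gamma(r)<r$ for all $r>0$.
\end{lemma}

\begin{IEEEproof}
The base node is immaterial: if $\Gamma_2(\Gamma_1(r))\ge r>0$, then $r_1=\Gamma_1(r)>0$ satisfies $\Gamma_1(\Gamma_2(r_1))\ge r_1$. A simple cycle has at most six edges, and its number of flow edges is a multiple of three. That leaves four types.
\begin{itemize}
\item Two reflections, with gain $r/\rho^2<r$.
\item Six flow edges. If $\Gamma(r)\ge r$, all later returns are at least $r$, contradicting GAS.
\item Three flow edges and one reflection, covered by Lemma~\ref{lem-half}.
\item Three flow edges and three reflections. The flow edges lie in the three different pairs of sectors, so \eqref{crude} and \eqref{transfer} give $\Gamma(r)<\mu r/\rho^3\le r$.
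\end{itemize}
This proves the lemma.
\end{IEEEproof}

Consider now the hybrid system that may flow or reflect at any point:
\begin{equation}\label{hybrid}
\dot\xi=f(\xi),\qquad \xi^+=-\xi/\rho .
\end{equation}
Reflections preserve each pair $\pm\Sigma_j$, so a nonzero solution visits the three pairs in cyclic order. A {\em passage} is the part of a solution from its arrival on a ray $\pm e_j$ to its next arrival on a ray $\pm e_{j+1}$.

\begin{lemma}\label{lem-pass}
If a passage goes from $re_i$ to $r'e_{i'}$, then some walk from $i$ to $i'$ in $\mathcal G$ has gain $\Gamma(r)\ge r'$.
\end{lemma}

\begin{IEEEproof}
It suffices to treat $\pm\Sigma_0$. For $p,q>0$,
\[
\omega(\theta p,\theta q)=\frac pq\cdot\frac{\int_0^1\ee^{\theta pv}\,dv}{\int_0^1\ee^{-\theta qv}\,dv}
\]
is increasing in $\theta\in\mathbb R\setminus\{0\}$.

Let $\xi(t)$ be a flow arc in $\Sigma_0$ and $\lambda\ge1$, or a flow arc in $\Sigma_3$ and $\lambda<0$. The curve $\lambda\xi(t)$ lies in $\Sigma_0$, and along it
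\[
-\frac{dq}{dp}=h\big(\omega(p/\lambda,q/\lambda)\big)\le h\big(\omega(p,q)\big).
\]
The right side is the slope of the true orbits, and it is smooth for $p>0$, $q\ge0$ because $m_1>0$. By scalar comparison, the curve stays on or below the orbit through any of its earlier points. Hence
\begin{equation}\label{mono}
t\mapsto E_0(\lambda\xi(t))\quad\text{is nonincreasing.}
\end{equation}
Letting $p\downarrow0$ also gives $E_0(\lambda\xi)\ge\lambda E_0(\xi)$ for $\xi\in\Sigma_0$, $\lambda\ge1$.

Put $E(\xi)=E_0(\xi)$ on $\Sigma_0$ and $E(\xi)=E_0(-\rho\xi)$ on $\Sigma_3$. By \eqref{mono}, $E$ does not increase along flows. A reflection from $\Sigma_0$ preserves $E$. A reflection from $\Sigma_3$ replaces $E_0(-\rho\xi)$ by $E_0(-\xi/\rho)$, which is no larger. Also $E(r'e_1)=r'$ and $E(r'e_4)=\rho r'$.

A passage from $re_0$ starts with $E=F_0(r)$, so it is dominated by the walk $0\to1$ or $0\to1\to4$. A passage from $re_3$ without reflections is the edge $3\to4$. For any other passage from $re_3$, \eqref{mono} with $\lambda=-1/\rho$ shows that $E\le F_0(r/\rho)$ just after the first reflection. It is therefore dominated by $3\to0\to1$ or $3\to0\to1\to4$.
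\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}]
Lemmas~\ref{lem-signs}--\ref{lem-lower} settle the non-rotating case, the case in which some $m_i=0$, and the case $\mu\le1$. In the last of these, Lemma~\ref{lem-hex} gives $\rho^*=1$, and Lemma~\ref{lem-lower} then forces the right side of \eqref{formula} to equal $1$.

For $\mu>1$, it remains to check the hypotheses of the converse theorem for \eqref{hybrid}. By Lemma~\ref{lem-cycle}, deleting a simple cycle from a walk does not decrease its gain. So all gains are bounded by the largest gain $\bar\Gamma$ of the finitely many simple paths, the empty one included. This $\bar\Gamma$ is continuous and vanishes at $0$. While a solution remains in one pair of sectors, \eqref{linear} shows that $|\xi|$ grows by at most a fixed factor $C_0$. With Lemma~\ref{lem-pass}, we obtain $|\xi|\le C_0\bar\Gamma(C_0|\xi(0)|)$ along every solution. This proves stability and boundedness.

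Suppose a complete solution eventually stays in one pair, say $\pm\Sigma_0$. There $2cp+m_1q$ has a negative definite derivative and is divided by $\rho$ at each reflection, so $\xi\to0$.

Otherwise there are infinitely many passages. By Lemma~\ref{lem-pass}, the radii at which they end are dominated by the bounded sequence of radii along an infinite walk. For each node $j$ visited infinitely often, let $\bar r_j$ be the upper limit of these radii over the visits to $j$. If $\bar r_j>0$, then some edge $i\to j$ that is used infinitely often has gain $\Gamma_{ij}$ with $\bar r_j\le\Gamma_{ij}(\bar r_i)$, and so $\bar r_i>0$. Going backward until a node repeats contradicts Lemma~\ref{lem-cycle}. Thus all $\bar r_j=0$, and $\xi\to0$.

The converse theorem now gives a $C^\infty$, strict, $\rho$-balanced Lyapunov function, and $\rho=\rho^*$ by Lemma~\ref{lem-lower}.
\end{IEEEproof}

\section{Asymmetry Forced by Limited Harvesting}
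\label{sec-harv}

We return to the plant \eqref{plant}, first with affine feedback.

\begin{corollary}\label{cor}
The closed loop \eqref{plant}, \eqref{lin} has
\begin{equation}\label{rho-lin}
\rho^*=\max\left\{\frac1\varepsilon-(1-\beta),\ \sqrt[3]{\frac2\varepsilon-(1-\beta)}\right\}.
\end{equation}
Moreover, let $\beta\in\{0,1\}$ and $U=u_0+u_1X+u_2Y$, with $u_0,u_1\ge0$, $u_2>0$, and $u_0+u_1+u_2=1$. Then a symmetric Lyapunov function exists only for $\beta=0$ and $U=Y$.
\end{corollary}

\begin{IEEEproof}
The affine law gives $a=\beta u_1$, $b=1+\beta u_2$, $c=u_0+u_2$, and $d=u_2$. So $A$ is Hurwitz, and $b,c,g$ and all $m_i$ are positive. The function $c\Psi(X)+b\Psi(Y)$ has derivative $-ac(X-1)^2-bd(Y-1)^2$, and LaSalle's principle gives GAS.

For \eqref{lin} we have $\Delta=b$, $g=2-(1-\beta)\varepsilon$, and $(m_1,m_2,m_3)=(1,\varepsilon,b)$, so \eqref{formula} becomes \eqref{rho-lin}. For the general affine law with $\beta=0$, we get $\mu=(1+u_0)/u_2$, which exceeds $1$ unless $u_2=1$. With $\beta=1$,
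\[
\mu=\frac{2(1+u_2)(u_0+u_2)}{u_2(2-u_0)}\ge1+u_2>1 .
\]
Theorem~\ref{thm-main} completes the proof.
\end{IEEEproof}

For simultaneous harvesting, \eqref{rho-lin} equals $1/\varepsilon$ when $\varepsilon\le1/\sqrt2$, and $\sqrt[3]{2/\varepsilon}$ for larger gains. The term $1/\varepsilon$ has a direct meaning. The argument from \eqref{H} onward, with $\gamma=\varepsilon/(1+\varepsilon)$ and $\rho=1/\varepsilon$, shows that the trough after a prey peak $X_{\max}$ satisfies $X_{\min}>X_{\max}^{-1/\varepsilon}$. The multipliers in Lemma~\ref{lem-lower} show that this exponent is sharp.

Nonlinear feedback does not help unless it has a lower floor or grows faster.

\begin{theorem}\label{thm-any}
Let a locally Lipschitz feedback render \eqref{plant} GAS and satisfy
\begin{equation}
u_0\le U(X,Y)\le C+kY,
\end{equation}
where $u_0\in[0,1)$, $C\ge0$, and $k>0$. With $\ell=\beta+1/k$ and $s=u_0/(1+\beta-\beta u_0)$,
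\begin{equation}\label{any}
\rho^*\ge\max\left\{\ell-1,\ \sqrt[3]{(1+s)\ell}\right\}.
\end{equation}
For $u_0=1-\varepsilon$ and $k=\varepsilon$, this bound equals \eqref{rho-lin}. If $U$ is bounded, then $\rho^*=\infty$.
\end{theorem}

\begin{IEEEproof}
We have $\dot x=1+\beta-Y-\beta U$ and $\dot y=X-U$. We estimate three kinds of arcs. Each lies in a closed region that excludes the origin, which the solution must leave by GAS. Fix $\ell'\in(0,\ell)$.

{\em (a) Predator abundant.} Since $k\max\{\ell'-\beta,0\}<1$, there is $B>0$ such that, for $y\ge B$,
\[
\dot x-\ell'\dot y\le2-Y+\max\{\ell'-\beta,0\}(C+kY)\le0 .
\]
A solution from $(x_0,y_0)$ with $y_0\ge B$ thus reaches $y=B$ with $x\le x_0-\ell'(y_0-B)$.

{\em (b) Prey abundant.} For $y\ge-B$ we have $U+|\dot x|\le C_1Y$ for some $C_1\ge1$. Let $D=\ln(2C_1)$. If also $p=x-y\ge D$, then $\dot y\ge X/2$ and $\dot p\le-X/2$, so $|dx/dp|\le2C_1\ee^{-p}$. A solution from $(R,y_0)$, with $|y_0|\le B$ and $R$ large, therefore reaches $p=D$ with $|x-R|\le1$.

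{\em (c) Both scarce.} For $X,Y\le1/2$,
\begin{multline*}
\frac{d}{dt}(y+sx-2X)\\
\le X(2Y-1)-(U-u_0)(1-2\beta X)\le0 .
\end{multline*}
The same holds with $u_0$ and $s$ replaced by $0$, so $y$ rises by at most $1$ in this region. A solution from $(x_0,y_0)$ with $x_0,y_0\le-2$ therefore leaves it through $X=1/2$, with $y\le y_0+sx_0+O(1)$.

Let $V$ be a $\rho$-balanced Lyapunov function, and start at $(R,-B/\rho)$ with $R$ large. The arcs (b) and (a), followed by a reflection, lead to a point $(R',-B/\rho)$ with
\[
R'\ge(\ell'-1)R/\rho-O(1).
\]
The arcs (b), (c), (a), each followed by a reflection, lead to such a point with
\[
R'\ge(1+s)\ell'R/\rho^3-O(1).
\]
The $O(1)$ terms do not depend on $R$, and $V$ does not increase along either route. Since $V$ is radially unbounded, neither coefficient of $R$ can exceed $1$. Letting $\ell'\uparrow\ell$ gives \eqref{any}. The agreement with \eqref{rho-lin} is a substitution. For bounded $U$, let $k\downarrow0$.
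\end{IEEEproof}

For $\beta=0$, symmetry thus requires $k\ge1$, so $U=Y$ has the smallest slope compatible with it. For $\beta=1$, no finite $k$ is enough.

\section{Bonus: A Symmetric Design for Simultaneous Harvesting}
\label{sec-bonus}

Theorem~\ref{thm-any} leaves open whether, for $\beta=1$, positivity of the input alone forces asymmetry. It does not. Take the symmetric candidate
\begin{equation}\label{Vb}
V=\Theta(Y/X)+2\Theta(Y)=\frac{(X-Y)^2}{XY}+2\,\frac{(Y-1)^2}{Y}.
\end{equation}
Harvesting does not enter the equation $\dot y-\dot x=X+Y-2$. Splitting its right side as $(X-Y)+2(Y-1)$, we obtain
\begin{multline}\label{Vbopen}
\dot V=-\frac{(X+Y)(X-Y)^2}{XY}\\
+\frac{2(Y-1)}{XY}\Big[Y(X^2+Y)-X(Y+1)U\Big].
\end{multline}
It remains to give the bracket the sign of $1-Y$ with a positive input.

\begin{theorem}\label{thm-bonus}
For \eqref{plant} with $\beta=1$, the positive feedback
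\begin{equation}\label{Ub}
U=\frac12\left(XY+\frac{Y^2}{X}\right)
\end{equation}
achieves GAS, and \eqref{Vb} is a symmetric strict Lyapunov function, with
\begin{equation}\label{Vbdot}
\dot V=-\frac{(X+Y)(X-Y)^2}{XY}-\frac{(X^2+Y)(Y-1)^2}{X}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The function \eqref{Vb} is positive definite and radially unbounded. Under \eqref{Ub}, the bracket in \eqref{Vbopen} equals $Y(X^2+Y)(1-Y)/2$. This gives \eqref{Vbdot}, which vanishes only at $X=Y=1$.
\end{IEEEproof}

The law \eqref{Ub} is the average of $XY$ and the backstepping law $Y^2/X$ that \cite{krstic} designed for the other plant.

\section{Conclusions}

For both benchmark plants, the asymmetry that a Lyapunov function must have depends on the feedback, and a suitable positive feedback removes it.

{\bf Analysis.} The formula for two-species Lotka--Volterra systems was reached in two steps.
\begin{itemize}
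\item \underline{Step 1.} The map $(X,Y)\mapsto(Y/X,1/X)$ reduces the plane to one pair of opposite sectors, and a balanced Lyapunov function becomes a small-gain condition on six rays.
\item \underline{Step 2.} The decisive cycles are those of very large orbits. Three reflections give the cube root in \eqref{formula}, and one reflection gives the last term.
\end{itemize}

{\bf Design.} Symmetry has a price in harvesting effort. Linear growth in $Y$ with unit slope suffices when only the predator is harvested. When both species are harvested, every bound $U\le C+kY$ must be exceeded, as it is by \eqref{Ub}.

Two questions remain open. We have no closed form for the optimal Lyapunov functions when $1<\rho^*<\infty$. We also do not know whether, in a longer food chain harvested at the top, the plant itself forces asymmetry under every feedback.

\end{document}
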